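\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{The optimal order of state-space samplers at every degree of smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Most unadjusted Langevin samplers are state-space schemes: linear recursions with constant coefficients, driven by gradient evaluations and Gaussian noise. We determine the best order that stable schemes of this kind can have in $2$-Wasserstein distance. Suppose that a strongly convex potential on $\R^d$ has derivatives of orders $2,\dots,k$ bounded in the norm used to define strongly Hessian Lipschitz functions. For each $\eta>0$ we construct an explicit integrator, with one gradient evaluation per step, that reaches accuracy $\epsilon$ in $\mathcal O\big(\kappa(\kappa d/\epsilon^2)^{1/(2k+2)+\eta}\big)$ steps, where $\kappa$ is the condition number. Its order is arbitrarily close to $k+1$. We then prove that the exponent $1/(2k+2)$ of $d/\epsilon^2$ cannot be lowered by any stable scheme with a bounded number of stages, however many auxiliary variables it has. If derivatives are bounded only in operator norm, the optimal exponent stays at $1/6$, even for analytic potentials.
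\end{abstract}

\section{Introduction}

A standard way to draw samples from a density $\pi^\star\propto\exp(-f)$ on $\R^d$ is to simulate an ergodic stochastic differential equation (SDE). The overdamped, underdamped and higher-order Langevin equations all have the state-space form
\begin{equation}\label{eq:lure}
d\xi=A\xi\,dt+B\nabla f(C\xi)\,dt+\Sigma\,dW,
\end{equation}
with constant matrices. Their usual discretizations have the same structure in discrete time. When $f$ is strongly convex, the error of such a scheme is typically bounded by a decaying transient plus a bias. A bias of size $\sqrt d\,\tau^\alpha$ at step size $\tau$ leads to about $(d/\epsilon^2)^{1/(2\alpha)}$ steps for accuracy $\epsilon$. We call $\alpha$ the order and $1/(2\alpha)$ the exponent.

Sanz-Serna and Zygalakis \cite{SZ} developed the Wasserstein analysis of this framework and obtained the exponent $1/4$ for the second-order UBU splitting. Paulin and Whalley \cite{PW24} showed that the proof requires the strongly Hessian Lipschitz condition of \cite{CG}, instead of an operator norm bound on third derivatives. It is observed in \cite{SZ} that higher orders would give better exponents, but that the available high-order integrators are complicated and should be expected to need smoother potentials. This leaves a natural question: for a given smoothness of $f$, what is the highest order within the whole framework, and can it be reached with one gradient evaluation per step?

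Particular methods have been studied extensively. Higher-order dynamics and integrators appear in \cite{MMW,FLO,BK,DGI,WWW}, under various smoothness or structural hypotheses. With $k$ derivatives and only a gradient oracle, the bound in \cite{MMW} contains the term $d^{1/2}\epsilon^{-1/(k-1)}$; see also \cite[Section~1]{WWW}. More recently it has emerged that the order in distribution can exceed the pathwise order. Assuming only a Lipschitz gradient, the Euler scheme has exponent $1/2$ \cite{PeW}, and a two-gradient underdamped midpoint scheme has exponent $1/4$ \cite{Mid}. Smoothed Picard Hamiltonian Monte Carlo \cite{Pic} reaches $1/6$ with polylogarithmically many evaluations per step and a final rejection step. The lower bounds in \cite{Mid} concern individual integrators, and those in \cite{CLW} concern the approximation of paths.

This paper answers the question. Write $\cF_k$ for the strongly convex potentials whose derivatives of orders $2,\dots,k$ are bounded in the norm of \cite{CG,PW24}. Our results are the following.
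\begin{enumerate}
\item For every $k\ge2$ there are explicit integrators with \emph{one} gradient evaluation per step whose order on $\cF_k$ is arbitrarily close to $k+1$ (Theorem~\ref{th:upper}). This is two more than Taylor expansion of the force provides. The step size restriction involves neither $d$ nor the condition number.
\item No stable state-space scheme with a bounded number of stages has order above $k+1$ on $\cF_k$ (Theorem~\ref{th:lower}(i)). The scheme may have any number of auxiliary variables, and it need not discretize an SDE.
\item Operator norm bounds on higher derivatives do not improve the optimal order at all. It equals $3$ even when such bounds hold for derivatives of every order (Theorem~\ref{th:lower}(ii)).
\end{enumerate}

Two comparisons help to place these results.
\begin{itemize}
\item Under the hypotheses of the corrected UBU theorem ($k=3$), the factor $d^{1/4}\epsilon^{-1/2}$ improves essentially to $d^{1/8}\epsilon^{-1/4}$, and no further. For $k=2$ our exponent approaches that of \cite{Pic}; for every $k\ge3$ it is smaller.
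\item The theorems describe state-space schemes and are not statements about oracle complexity. Unrestricted algorithms can sample well-conditioned targets, in total variation, with $d^{o(1)}$ queries \cite{OAI}.
\end{itemize}

Several ingredients come from earlier work. Chains of auxiliary variables are used in \cite{MMW,Mon}. The augmented distribution of Section~\ref{sec:sde} is that of the proximal sampler \cite{LST}, and \cite{Pic} exploits the smoothness of its marginal. The principle that centred errors act only at second order is developed in \cite{PW26,Pic,Mid}, and \cite{Mid} measures errors through their weighted divergence. Oscillatory perturbations of a Gaussian serve as hard targets for specific algorithms in \cite{MALA,Mid}. What we add for the upper bound is a fast subsystem into which the local error can be moved by a measure-preserving flow. For the lower bound we show that constant coefficients keep almost all evaluation points away from the output.

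Section~\ref{sec:prel} fixes the smoothness classes. Section~\ref{sec:sde} introduces the SDE, and Section~\ref{sec:disc} the class of schemes and the new integrator. The main theorems are in Section~\ref{sec:main}. The technical proofs are gathered in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prel}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a tensor, and $\|G\|=(\E|G|^2)^{1/2}$. The $2$-Wasserstein distance is denoted by $W_2$. A small matrix acting on a list of vectors in $\R^d$ is understood to be tensored with $I_d$.

\subsection{Smoothness classes}

Let $0<m\le L$, $\kappa=L/m$ and $k\ge2$. The class $\cF_k$ consists of the functions $f\in C^k(\R^d)$ with minimizer at the origin such that, for all $x,e\in\R^d$,
\begin{equation}\label{eq:class}
mI\preceq\nabla^2f(x)\preceq LI,\qquad |\nabla^jf(x)[e]|\le L^{j/2}|e|\quad(2\le j\le k).
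\end{equation}
Here $\nabla^jf[e]$ is the tensor obtained by contracting one index with $e$. For $k=2$ these are the standard assumptions, and $j=3$ is the strongly Hessian Lipschitz condition. Separate constants for the different derivatives can be absorbed by enlarging $L$, and hence $\kappa$.

The class $\cA$ consists of the smooth $f\in\cF_2$ that satisfy the operator norm bounds
\[
|\nabla^jf(x)[e_1,\dots,e_j]|\le j!\,L^{j/2}|e_1|\cdots|e_j|\qquad\text{for all }j\ge3 .
\]

\begin{example}
Let $f(x)=m|x|^2/2+\sum_i\varphi_i((Xx)_i)$, with $X$ a matrix and each $\varphi_i$ convex. For $j\ge3$, $\nabla^jf$ is the image of a diagonal tensor under $(X^\top)^{\otimes j}$. Hence $|\nabla^jf[e]|\le\|X\|_{\rm op}^j\sup|\varphi_i^{(j)}|\,|e|$. After a translation, smooth product targets and logistic regression posteriors therefore belong to $\cF_k$ with no extra dimensional factor.
\end{example}

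\subsection{The weighted divergence}

For a probability density $\propto e^{-U}$, the adjoint of the gradient is $\nabla^*G=\nabla U\cdot G-\operatorname{div}G$. On tensors it acts on one index. We put $\|G\|_1=\|G\|+\|\nabla G\|$. In all our applications the density has Gaussian tails and the functions are smooth with polynomially growing derivatives, so integration by parts is justified.

\begin{lemma}\label{lem:div}
Let $i\ge0$ and assume $|\nabla^jU[e]|\le\lambda^j|e|$ for $2\le j\le\max(2,i+1)$. Then
\[
\|\nabla^i\nabla^*G\|\le C_i\sum_{l=0}^{i+1}\lambda^{i+1-l}\|\nabla^lG\|,
\]
where $C_i$ depends only on $i$.
\end{lemma}
\begin{proof}
It suffices to treat vector fields. Integration by parts gives the classical identity $\|\nabla^*G\|^2=\E\operatorname{tr}(\nabla G\,\nabla G)+\E\,G^\top\nabla^2U\,G$, which settles $i=0$. For a list $I$ of $i$ indices, Leibniz's rule gives
\[
\partial_I\nabla^*G=\nabla^*\partial_IG+\sum_{\emptyset\ne J\subset I}\partial_J\nabla U\cdot\partial_{I\setminus J}G .
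\]
Apply the case $i=0$ to the first term. In each other term, sum the squares over the indices in $J$ first, and use the hypothesis with $e=\partial_{I\setminus J}G$.
\end{proof}

\section{A stochastic differential equation with two time scales}\label{sec:sde}

Fix an integer $p\ge k+2$ and a small parameter $\sigma>0$. We choose the unit of length so that
\begin{equation}\label{eq:units}
L=\sigma^2,\qquad m=\sigma^2/\kappa .
\end{equation}
This preserves the form of \eqref{eq:class} and the value of $\sqrt m\,W_2$. Put $\varrho=\gamma\sigma$, where $\gamma=\gamma(p)\ge1$ is the constant chosen in Section~\ref{ss:contr}.

The state is $\xi=(x,v,w)$, with $v=(v_1,\dots,v_p)$ and $w=(w_0,\dots,w_p)$, all entries being in $\R^d$. Let $S$ be the skew-symmetric matrix, of either size, defined by $(Sv)_j=v_{j+1}-v_{j-1}$, where entries with indices out of range are zero. Let $e_j$ be the coordinate vector with index $j$. We set
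\[
y=x+w_0,\qquad u=\nabla f(y),
\]
and consider the following system of the form \eqref{eq:lure}:
\begin{subequations}\label{eq:sde}
\begin{align}
dx&=v_1\,dt,\\
dv&=(\varrho Sv-e_1u)\,dt+e_p\big(-\varrho v_p\,dt+\sqrt{2\varrho}\,dW^{(1)}\big),\\
dw&=(Sw-e_1u)\,dt+e_p\big(-w_p\,dt+\sqrt2\,dW^{(2)}\big).
\end{align}
\end{subequations}

Dropping the terms with $e_p$ leaves an ordinary differential equation $\dot\xi=A\xi+Bu$, whose flow we denote by $\Phi_t$. This flow preserves volume. Since $\dot y=v_1+w_1$, it also conserves
\[
U(\xi)=f(x+w_0)+\tfrac12|v|^2+\tfrac12|w|^2 .
\]
It therefore preserves $\mu\propto e^{-U}$, and so do the Ornstein--Uhlenbeck terms. Under $\mu$, the variable $y$ has law $\pi^\star$ and $(v,w)$ is an independent standard Gaussian vector.

We call $(x,v)$ the \emph{slow} variables and $w$ the \emph{fast} variables. A perturbation of $w$ disappears in a time of order one. Meanwhile it acts on $(x,v)$ only through $\nabla f$, whose Lipschitz constant is $\sigma^2$. An error in $w$ is thus less harmful than an error in $v$ by a factor $\sigma^2$. This is the source of the two extra orders.

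\section{Discretizations}\label{sec:disc}

\subsection{State-space schemes and their stability}

A \emph{scheme with $s$ stages} is a recursion
\begin{subequations}\label{eq:scheme}
\begin{align}
X_{n+1}&=\mathsf AX_n+\sum_{j=1}^s\mathsf B_j\nabla f(y_n^j)+\mathsf\Sigma\,\Omega_n,\\
y_n^i&=\mathsf C_iX_n+\sum_{j<i}\mathsf D_{ij}\nabla f(y_n^j)+\mathsf\Sigma_i\Omega_n,\qquad 1\le i\le s+1 .
\end{align}
\end{subequations}
Here $X_n$ and $\Omega_n$ are finite lists of vectors in $\R^d$, of any lengths, and the $\Omega_n$ are independent standard Gaussians. The coefficients do not depend on $n$ or $f$, but they may depend on $d,m,L,k$ and the desired accuracy. The output is $y_n^{s+1}$. We always start from $X_0=0$ and denote the law of the output by $\pi_n$.

For $s=1$ this is the format of \cite{SZ}, with the Kronecker structure used there and an arbitrary linear output. It includes Euler--Maruyama, UBU and BAOAB. General $s$ covers explicit Runge--Kutta, splitting and multistep methods for \eqref{eq:lure}.

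As in Dahlquist's order barrier, we need a notion of stability. Run the scheme on $f_0(x)=H_0|x|^2/2$, where $H_0=(m+L)/2$, and add an error $\varepsilon_j$ to the $j$-th gradient evaluation of the run. By linearity, each evaluation point or output $y_\iota$ changes by $-\sum_ja_{\iota j}\varepsilon_j$, with scalar coefficients $a_{\iota j}$. The \emph{stability constant} is
\[
K=\max\Big(1,\ H_0\sup_\iota\sum_j|a_{\iota j}|\Big).
\]
It involves a single Gaussian target and does not presuppose contractivity. For the usual discretizations of a fixed SDE that is exponentially stable on $f_0$, the response after $j$ steps of size $\tau$ is $\mathcal O(\tau e^{-cj\tau})$. Thus $K$ stays bounded as $\tau\downarrow0$.

\subsection{A multistep integrator}

We discretize \eqref{eq:sde} with step
\begin{equation}\label{eq:h}
h=\sigma^{(k+2)/p}\ge\sigma .
\end{equation}
Let $y_n$ be the value of $x+w_0$ at step $n$, and let $u_n=\nabla f(y_n)$. Let $P_n$ be the polynomial of degree less than $p$ with $P_n(-jh)=u_{n-j}$ for $0\le j<p$. The integrator is
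\begin{equation}\label{eq:AB}
\xi_{n+1}=O_n\Big(e^{hA}\xi_n+\int_0^he^{(h-t)A}BP_n(t)\,dt\Big),
\end{equation}
where $O_n$ changes only two entries:
\[
v_p\mapsto e^{-\varrho h}v_p+\sqrt{1-e^{-2\varrho h}}\,\Omega_n^{(1)},\qquad
w_p\mapsto e^{-h}w_p+\sqrt{1-e^{-2h}}\,\Omega_n^{(2)} .
\]
This is an exponential Adams--Bashforth step \cite{HO} followed by an exact Ornstein--Uhlenbeck step. It has the form \eqref{eq:scheme} with $s=1$, output $y_n$ and state $X_n=(\xi_n,u_{n-1},\dots,u_{n-p+1})$. We abbreviate it as $X_{n+1}=\Psi_n(X_n)$.

In all statements about \eqref{eq:AB}, we assume $f\in\cF_k$ and $\sigma\le\sigma_0$. The positive constants $\sigma_0,c,C$ depend only on $k$ and $p$. In particular, we may take $\varrho$ and $ph$ to be small.

\subsection{Contractivity and local error}

The first proposition, proved in Section~\ref{ss:contr}, makes the discount on fast errors precise. Let $\|X\|_\sigma$ be the $L^2$ norm of $X$ after its $x$ entry has been multiplied by $\sigma$. Say that a random perturbation of $X$ has \emph{size} $\delta$ if its $w$ part has $L^2$ norm at most $\delta/\sigma^2$ and the rest has $L^2$ norm at most $\delta$.

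\begin{proposition}\label{pr:contr}
Let $X_{n+1}=\Psi_n(X_n)$ and $\widehat X_{n+1}=\Psi_n(\widehat X_n)+E_n$, where every $E_n$ has size $\delta$. The outputs satisfy
\[
\sigma\|y_n-\widehat y_n\|\le Ce^{-cn\sigma h/\kappa}\|X_0-\widehat X_0\|_\sigma+\frac{C\kappa\delta}{\sigma h}.
\]
Moreover, the stability constant of \eqref{eq:AB} is at most $C\kappa$.
\end{proposition}

Following \cite{SZ}, we evaluate the local error at equilibrium. A point $\xi$ is completed with the forces along its exact past:
\[
\Theta(\xi)=\big(\xi,\,u(\Phi_{-h}\xi),\dots,u(\Phi_{-(p-1)h}\xi)\big).
\]
The second proposition is proved in Sections~\ref{ss:exp} and \ref{ss:local}.

\begin{proposition}\label{pr:local}
Let $\widehat\xi_n\sim\mu$ be independent of $\Omega_n$. Using $\widehat\xi_n$, $\Omega_n$ and additional independent randomness, one can construct $\widehat\xi_{n+1}\sim\mu$ such that $\Theta(\widehat\xi_{n+1})-\Psi_n(\Theta(\widehat\xi_n))$ has size $Ch\sigma^{k+2}\sqrt d$.
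\end{proposition}

\section{The optimal order}\label{sec:main}

\begin{theorem}\label{th:upper}
Let $k\ge2$ and $p\ge k+2$. There are $\sigma_0,c,C>0$, depending only on $k$ and $p$, such that for $\sigma\le\sigma_0$, $f\in\cF_k$ and $n\ge0$ the integrator \eqref{eq:AB} satisfies
\begin{equation}\label{eq:upper}
\sqrt m\,W_2(\pi_n,\pi^\star)\le C\sqrt d\,\Big(e^{-cn\sigma h/\kappa}+\sqrt\kappa\,\sigma^{k+1}\Big).
\end{equation}
For $\epsilon\in(0,1)$ and a suitable $\sigma$, the left-hand side is at most $\epsilon$ as soon as
\begin{equation}\label{eq:steps}
n\ge C\kappa\Big(\frac{\kappa d}{\epsilon^2}\Big)^{\frac1{2k+2}\left(1+\frac{k+2}p\right)}\log\frac{2d}{\epsilon^2}.
\end{equation}
\end{theorem}
\begin{proof}
Take $\widehat\xi_0\sim\mu$ independent of the noise, and construct $\widehat\xi_n$ recursively by Proposition~\ref{pr:local}. The output of $\widehat X_n=\Theta(\widehat\xi_n)$ has law $\pi^\star$. Under $\mu$, integration by parts gives $\E|y|^2\le d/m$ and $\E|u|^2\le Ld$, so $\|\widehat X_0\|_\sigma\le C\sqrt{\kappa d}$. Apply Proposition~\ref{pr:contr} with $\delta=Ch\sigma^{k+2}\sqrt d$ and divide by $\sqrt\kappa$ to get \eqref{eq:upper}. For \eqref{eq:steps}, take $\sigma^{k+1}$ to be a small multiple of $\epsilon/\sqrt{\kappa d}$ and use \eqref{eq:h}.
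\end{proof}

The converse, proved in Section~\ref{ss:lower}, applies to the whole class \eqref{eq:scheme}.

\begin{theorem}\label{th:lower}
Let $k\ge2$, $\kappa\ge2$ and $n\ge1$. Consider any scheme with $s$ stages and stability constant $K<\infty$, and put $\ell=\log(3Kn)$. The following hold with $c,C>0$ depending only on $k$ and $s$.
\begin{enumerate}
\item[(i)] There is $f\in\cF_k$ such that
\[
\sqrt L\,W_2(\pi_n,\pi^\star)\ge\frac{c\sqrt d}{n^3\max(K,n^{k-2})\,\ell^{k+2}} .
\]
\item[(ii)] If $d\ge Cn^2\ell$, there is $f\in\cA$ such that
\[
\sqrt L\,W_2(\pi_n,\pi^\star)\ge\frac{c\sqrt d}{Kn^3\ell^4}.
\]
\end{enumerate}
\end{theorem}

Fix $m$ and $L$ with $\kappa\ge2$. Call $\beta$ \emph{attainable} on a class of potentials if there are constants $s,K,C$ with the following property. For all $d\ge1$ and $\epsilon\in(0,1)$, there are a scheme with $s$ stages and stability constant at most $K$, and an integer $1\le n\le C(d/\epsilon^2)^\beta$, such that $\sqrt m\,W_2(\pi_n,\pi^\star)\le\epsilon$ for every $f$ in the class.

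\begin{corollary}
The infimum of the attainable exponents is $1/(2k+2)$ on $\cF_k$ and $1/6$ on $\cA$. Both values are unchanged if only one gradient evaluation per step is allowed.
\end{corollary}
\begin{proof}
For the upper bounds, take $p$ large in \eqref{eq:steps}, and recall that $K\le C\kappa$ and $\cA\subset\cF_2$. For the lower bounds, fix $\epsilon$ and let $d\to\infty$ in Theorem~\ref{th:lower}. If $\beta<1/6$, the condition $d\ge Cn^2\ell$ in (ii) holds for large $d$.
\end{proof}

\begin{rem}
On the time scale of the slow variables, the step of \eqref{eq:AB} is $\tau=\sigma h$. Thus \eqref{eq:upper} gives order $(k+1)p/(p+k+2)$. Conversely, suppose that a family of schemes with bounded $s$ and $K$ has error at most $C\sqrt d\,(e^{-cn\tau}+\tau^\alpha)$ in all dimensions. Taking $n$ proportional to $\tau^{-1}\log(1/\tau)$ in Theorem~\ref{th:lower} shows that $\alpha\le k+1$ on $\cF_k$ and $\alpha\le3$ on $\cA$.
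\end{rem}

\begin{rem}
We do not know whether the infima are attained, and we do not claim that the dependence on $\kappa$ is optimal. The constants grow with $p$ and have not been optimized. Theorem~\ref{th:lower} does not cover accept/reject steps, random or time-dependent coefficients, or other initializations.
\end{rem}

\section{Auxiliary results and proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{pr:contr}}\label{ss:contr}

In this subsection $x,v,w,y,u$ denote \emph{differences} between the two sequences at step $n$. The differences of the stored gradients are $u_{-1},\dots,u_{1-p}$, and $u_0=u$. A prime marks the value after an unperturbed step. The noise cancels, and $u$ is the product of an averaged Hessian and $y$. Hence
\begin{equation}\label{eq:coco}
|u|\le\sigma^2|y|,\qquad u\cdot y\ge\sigma^{-2}|u|^2,\qquad u\cdot y\ge\sigma^2\kappa^{-1}|y|^2 .
\end{equation}
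Put $\phi=(w,u_{-1},\dots,u_{1-p})$ and $\bar S=S-e_pe_p^\top$. If $\bar Sz=\lambda z$, then $\operatorname{Re}\lambda\,|z|^2=-|z_p|^2$, and $z_p=0$ forces $z=0$ by back substitution. So all eigenvalues have negative real part. For either size of $\bar S$, there is therefore $Q\succ0$ with $\bar S^\top Q+Q\bar S=-2I$.

\emph{First step: the fast variables.} We have $w'=(I+h\bar S+\mathcal O(h^2))w+\sum_{j=0}^{p-1}\mathcal O(h)u_{-j}$. Hence $w'^\top Qw'\le w^\top Qw-h|w|^2+C_0h\sum_{j=0}^{p-1}|u_{-j}|^2$. The quadratic form
\[
V_{\rm f}=w^\top Qw+(C_0+1)h\sum_{i=1}^{p-1}(p-i)|u_{-i}|^2
\]
then satisfies
\begin{equation}\label{eq:Vf}
V_{\rm f}\le C|\phi|^2,\qquad V_{\rm f}'\le V_{\rm f}-h|\phi|^2+Ch|u|^2 .
\end{equation}

\emph{Second step: the slow variables.} Until $\gamma$ is fixed, the constants depend only on $p$. The slow update reads $(\varrho x,v)'=M(\varrho x,v)+h\sum_{j=0}^{p-1}B_ju_{-j}$, where
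\[
M=\begin{bmatrix}1&\varrho h\,(e_1^\top+\mathcal O(\varrho h))\\0&I+\varrho h\,(\bar S+\mathcal O(\varrho h))\end{bmatrix},\qquad
\sum_jB_j=\begin{bmatrix}0\\-e_1\end{bmatrix}+\mathcal O(\varrho h).
\]
Each $B_j$ is bounded and has first entry $\mathcal O(\varrho h)$. We absorb the stored gradients by setting
\[
(\varrho q,\bar v)=(\varrho x,v)+h\sum_{i=1}^{p-1}\sum_{j=i}^{p-1}M^{i-j-1}B_ju_{-i}.
\]
Then $|y-q|^2\le CV_{\rm f}$, and substitution gives
\[
(\varrho q,\bar v)'=M(\varrho q,\bar v)+h\widetilde Bu,\qquad
\widetilde B=\sum_jM^{-j}B_j=\begin{bmatrix}0\\-e_1\end{bmatrix}+\mathcal O(\varrho h).
\]
Since $(1,\dots,1)\bar S=-e_1^\top$, the matrix $M$ has a left eigenvector $(1,b^\top)$ with eigenvalue $1$ and $b_j=1+\mathcal O(\varrho h)$. As in \cite[Lemma~2.2]{WWW}, we build the metric from this eigenvector:
\[
V_{\rm s}=|\varrho q+b^\top\bar v|^2+\bar v^\top Q\bar v .
\]
Expanding, with a scalar $\beta=1+\mathcal O(\varrho h)$, we obtain
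\[
V_{\rm s}'-V_{\rm s}\le-2\beta\varrho h\,u\cdot q-2\varrho h|\bar v|^2+C\big(h|u||\bar v|+\varrho^2h^2|\bar v|^2+h^2|u|^2\big).
\]
By Young's inequality and \eqref{eq:coco}, the last term is at most $\varrho h(|\bar v|^2+C\gamma^{-2}u\cdot y)$. Similarly, $2\beta|u\cdot(y-q)|\le\frac12u\cdot y+C\sigma^2|\phi|^2$. We fix $\gamma$ so that $C\gamma^{-2}\le1/4$, and get
\[
V_{\rm s}'\le V_{\rm s}-\sigma h(|\bar v|^2+u\cdot y)+C\sigma^3h|\phi|^2 .
\]
Also $V_{\rm s}\le C(\kappa\,u\cdot y+|\bar v|^2+\sigma^2|\phi|^2)$, by \eqref{eq:coco}. With $a=c\sigma h/\kappa$, it follows that
\begin{equation}\label{eq:Vs}
V_{\rm s}'\le(1-2a)V_{\rm s}-\tfrac12\sigma h\,u\cdot y+C\sigma^3h|\phi|^2 .
\end{equation}

\emph{Third step: the perturbations.} A nonnegative quadratic form obeys $V(X+E)\le(1+\theta)V(X)+(1+\theta^{-1})V(E)$. Use $\theta=a$ with \eqref{eq:Vs} and $\theta=ch$ with \eqref{eq:Vf}:
\begin{align}
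\E V_{{\rm s},n+1}&\le\E\big[(1-a)V_{{\rm s},n}-\tfrac12\sigma h\,u\cdot y+C\sigma^3h|\phi|^2\big]+C\delta^2/a,\label{eq:r1}\\
\E V_{{\rm f},n+1}&\le\E\big[V_{{\rm f},n}-\tfrac12h|\phi|^2+Ch|u|^2\big]+C\delta^2/(\sigma^4h).\label{eq:r2}
\end{align}
Add $C_1\sigma^3$ times \eqref{eq:r2} to \eqref{eq:r1}, with $C_1$ large and then $\sigma$ small. By \eqref{eq:coco}, the numbers $z_n=\E(V_{{\rm s},n}+C_1\sigma^3V_{{\rm f},n})$ satisfy $z_{n+1}\le(1-a)z_n+C\delta^2/a$. Therefore
\[
\E V_{{\rm s},n}\le CD_n,\qquad D_n:=(1-a)^n\,\E(V_{{\rm s},0}+\sigma^2V_{{\rm f},0})+\delta^2/a^2 .
\]
Next, $\sigma^2|y|^2\le C(V_{\rm s}+\sigma^2V_{\rm f})$. Inserting this and $|u|\le\sigma^2|y|$ in \eqref{eq:r2} gives
\[
\sigma^2\E V_{{\rm f},n+1}\le(1-ch)\,\sigma^2\E V_{{\rm f},n}+ChD_n .
\]
Since $D_{n+1}\ge(1-a)D_n$ and $a\le ch/2$, induction yields $\sigma^2\E V_{{\rm f},n}\le CD_n$. Hence $\sigma^2\E|y|^2\le CD_n$ at step $n$, which is the first assertion.

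\emph{Fourth step: stability.} Immediately after a single gradient error $\varepsilon$, we have $V_{\rm s}\le Ch^2|\varepsilon|^2$ and $V_{\rm f}\le Ch|\varepsilon|^2$. Apply the third step with $\delta=0$, noting that $\sigma^2\le h$. The output $j$ steps later changes by at most $C\sigma^{-1}h(1-a)^{j/2}|\varepsilon|$. Summing over $j$ and multiplying by $H_0\le\sigma^2$ gives $K\le C\kappa$. \qed

\subsection{Expansions of the force}\label{ss:exp}

Here and in Section~\ref{ss:local} we first assume that $f$ is smooth, with bounded derivatives of all orders $\ge2$. Only the bounds \eqref{eq:class} enter the estimates, and the location of the minimizer plays no role. The extra assumption is removed at the end of Section~\ref{ss:local}.

Norms refer to $\mu$. The operators $T_tG=G\circ\Phi_t$ are isometries of $L^2(\mu)$, and $\cL$ denotes their generator. Let $\Pi$ be conditional expectation given $(x,v)$, and put $g=\Pi u$. Then $g=\nabla\bar f(x)$, where $e^{-\bar f}$ is the marginal density of $x$.

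The conditional law of $w$ is $1$-strongly log-concave, so it has Poincar\'e constant at most $1$. In particular, the conditional covariance of $u$ is at most $\sigma^4I$. Differentiation of the conditional density and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cov}
\nabla_x\Pi G=\Pi\nabla_xG-\Pi[(u-g)\otimes G],\qquad\big\|\Pi[(u-g)\otimes G]\big\|\le\sigma^2\|G\| .
\end{equation}

The next lemma says that averaging over the fast variables makes the force two orders closer to a polynomial in time.

\begin{lemma}\label{lem:exp}
There are polynomials $G(t)$ and $Z(t)$ of degree less than $p$, whose coefficients are functions of $\xi$, such that for $|t|\le1$
\[
\|T_tu-G(t)\|_1\le C(|t|^p+\sigma^k)\sqrt d,\qquad
\|\Pi T_tu-Z(t)\|\le C(|t|^p+\sigma^{k+2})\sqrt d .
\]
\end{lemma}

\begin{proof}
\emph{First step: counting derivatives.} We use the coordinates $(y,\omega)$, with $\omega=(v,w)$, in which $\mu$ is a product. This changes $\|\cdot\|_1$ by a bounded factor. In these coordinates $\cL=\cL_0+\cL_1$, where
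\begin{align*}
\cL_0&=\varrho\,Sv\cdot\nabla_v+Sw\cdot\nabla_w=-\varrho\nabla_v^*S\nabla_v-\nabla_w^*S\nabla_w,\\
\cL_1&=\sum_{z\in\{v_1,w_1\}}(z\cdot\nabla_y-u\cdot\nabla_z)=\sum_{z\in\{v_1,w_1\}}(\nabla_z^*\nabla_y-\nabla_y^*\nabla_z).
\end{align*}
For $0\le j\le k-1$, write $G\in\cP_j$ if $G$ is a tensor-valued polynomial in $\omega$ of degree at most $C$ and
\[
\|\nabla_y^iG\|\le C\sigma^{1+i+j}\sqrt d\qquad(0\le i\le k-1-j).
\]
The constants may grow with each operation, but the number of operations will depend only on $k$ and $p$. By \eqref{eq:class}, \eqref{eq:units} and $\E|u|^2\le Ld$, we have $u\in\cP_0$.

On polynomials of degree $D$, the Hermite expansion gives $\|\nabla_\omega G\|\le\sqrt D\|G\|$. Together with Lemma~\ref{lem:div}, this shows that $\nabla_\omega$ and $\nabla_\omega^*$ preserve each $\cP_j$. For $j\le k-2$, both $\nabla_y$ and $\nabla_y^*$ map $\cP_j$ into $\cP_{j+1}$, the latter by Lemma~\ref{lem:div} with $\lambda=\sigma$. Thus
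\[
\cL_0\cP_j\subset\cP_j\quad(j\le k-1),\qquad\cL_1\cP_j\subset\cP_{j+1}\quad(j\le k-2).
\]

\emph{Second step: the first estimate.} Expand $(\cL_0+\cL_1)^iu$ into words. Let $G_i$ be the sum of the words with at most $k-2$ letters $\cL_1$. Let $G_i^\sharp\in\cP_{k-2}$ be the sum of those with exactly $k-2$. Then $\cL G_i=G_{i+1}+\cL_1G_i^\sharp$. Put $G(t)=\sum_{i<p}t^iG_i/i!$ and define $G^\sharp(t)$ in the same way. The remainder $r(t)=T_tu-G(t)$ satisfies
\[
\partial_tr=\cL r+\frac{t^{p-1}}{(p-1)!}G_p+\cL_1G^\sharp,\qquad r(0)=0 .
\]
Since $\|G_p\|_1\le C\sqrt d$ and $\cL_1G^\sharp\in\cP_{k-1}$, Duhamel's formula gives the required bound on $\|r\|$.

When we differentiate the equation, the only source term that is not controlled is $\nabla_y\cL_1G^\sharp$. We write it as
\[
\nabla_y\cL_1G^\sharp=\cL\nabla_yG^\sharp-\cL_0\nabla_yG^\sharp-\nabla^2f\,(\nabla_{v_1}+\nabla_{w_1})G^\sharp
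\]
and absorb the first term on the right by working with $R=(\nabla_yr+\nabla_yG^\sharp,\ \nabla_\omega r)$. The other two terms have norm at most $C\sigma^k\sqrt d$. So do $\nabla_yG^\sharp$, $\partial_t\nabla_yG^\sharp$ and $\nabla_\omega\cL_1G^\sharp$. The vector field of the flow has Lipschitz constant at most $C$, so $|\nabla\cL r-\cL\nabla r|\le C|\nabla r|$. Consequently
\[
\|\partial_tR-\cL R\|\le C\|R\|+C(|t|^{p-1}+\sigma^k)\sqrt d,\qquad\|R(0)\|\le C\sigma^k\sqrt d .
\]
Duhamel's formula and Gronwall's lemma bound $\|R\|$, and hence $\|\nabla r\|$, as claimed.

\emph{Third step: $\Pi$ is smoothing.} The law of $y$ given $x$ is $\pi_x\propto\exp(-f(y)-|y-x|^2/2)$. We have $\pi_{x+\theta}=e^{\theta\cdot y-\Lambda(\theta)}\pi_x$ for a normalizing function $\Lambda$. Introduce the Appell polynomials $A_l(y)=\nabla_\theta^l\,e^{\theta\cdot y-\Lambda(\theta)}|_{\theta=0}$.

Let $N$ be a symmetric tensor of order $l\ge1$. The function $\langle N,A_l\rangle$ has mean zero under $\pi_x$, and its derivative in direction $e$ is $l\langle N[e],A_{l-1}\rangle$. The Poincar\'e inequality and induction show that its $L^2(\pi_x)$ norm is at most $l!\,|N|$. By duality, for any $H\in L^2(\mu)$,
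\begin{equation}\label{eq:appell}
|\Pi[A_l\otimes H]|\le l!\,(\Pi|H|^2)^{1/2}.
\end{equation}
The choice $H=e\cdot(u-g)$ gives $|\nabla^{l+1}\bar f[e]|\le l!\,\sigma^2|e|$ for every $l\ge1$. This bound is also proved in \cite[Lemma~4.3]{Pic}.

Let $\cQ$ consist of the functions of $(x,v)$ that are polynomials of bounded degree in $v$ and whose $x$-derivatives of each order $i\ge0$ have norm at most $C_i\sqrt d$. Suppose that $H(y,\omega)$ is a polynomial of bounded degree in $\omega$ with $\|H\|\le C\sqrt d$. In $\Pi H$, the variable $x$ enters through $\pi_x$ and through $w_0=y-x$. So $\nabla_x^i\Pi H$ is a sum of terms $\pm\Pi[A_l\otimes\nabla_{w_0}^{i-l}H]$, up to the order of the indices. By \eqref{eq:appell}, $\Pi H\in\cQ$.

Moreover, Lemma~\ref{lem:div} applied to $\bar f$ shows that $\cQ$ is preserved by
\[
\bar\cL=v_1\cdot\nabla_x-g\cdot\nabla_{v_1}+\varrho\,Sv\cdot\nabla_v
=\nabla_{v_1}^*\nabla_x-\nabla_x^*\nabla_{v_1}-\varrho\nabla_v^*S\nabla_v .
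\]
This operator generates a flow that preserves the law of $(x,v)$.

\emph{Fourth step: the second estimate.} Return to the coordinates $(x,v,w)$. The part $(Sw-e_1u)\cdot\nabla_w$ of $\cL$ preserves the conditional law of $w$, so $\Pi$ annihilates its range. For the remaining part we use \eqref{eq:cov}, and find
\begin{equation}\label{eq:inter}
\Pi\cL H=\bar\cL\Pi H+\cC H,\qquad\cC H=\nabla_{v_1}^*\Pi[(u-g)\otimes H].
\end{equation}
Since $\nabla_{v_1}$ commutes with $\Pi$ and with multiplication by $u-g$, Lemma~\ref{lem:div} and \eqref{eq:cov} give $\|\cC H\|\le C\sigma^2\|H\|_1$.

By the third step, $\cC G_i=\Pi\cL G_i-\bar\cL\Pi G_i$ belongs to $\cQ$. Hence so do $Z_0=g$ and $Z_{i+1}=\bar\cL Z_i+\cC G_i$. Put $Z(t)=\sum_{i<p}t^iZ_i/i!$. By \eqref{eq:inter}, the difference $\bar r=\Pi T_tu-Z(t)$ solves
\[
\partial_t\bar r=\bar\cL\bar r+\frac{t^{p-1}}{(p-1)!}Z_p+\cC r(t),\qquad\bar r(0)=0 .
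\]
Duhamel's formula and the first estimate complete the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:local}}\label{ss:local}

\emph{First step: the pathwise error.} Put $\xi=\Phi_h\widehat\xi_n\sim\mu$, and start the integrator at $\Theta(\widehat\xi_n)$. The new stored gradients are $u(\Phi_{-jh}\xi)$, $1\le j<p$. By variation of constants, the argument of $O_n$ in \eqref{eq:AB} is $\xi+F(\xi)$, where
\[
F(\xi)=\int_0^he^{(h-t)A}B\,\big[P_n(t)-u(\Phi_{t-h}\xi)\big]\,dt=\int\chi(dt)\,T_tu(\xi).
\]
Here $\chi$ is a deterministic vector measure on $[-ph,0]$. It has total variation at most $Ch$ and annihilates polynomials of degree less than $p$. For $|t|\le1$, the function $T_tu$ is $C\sigma^2$-Lipschitz. Since $h^p=\sigma^{k+2}$, Lemma~\ref{lem:exp} gives
\begin{equation}\label{eq:F}
\operatorname{Lip}F\le C\sigma^2,\qquad\|F\|_1\le Ch\sigma^k\sqrt d,\qquad\|\Pi F\|\le Ch\sigma^{k+2}\sqrt d .
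\end{equation}

\emph{Second step: moving the error to the fast variables.} A subscript ${\rm s}$ denotes the $(x,v)$ part of a vector. Regard $F^\circ=F_{\rm s}-\Pi F_{\rm s}$ as a vector field with zero $w$ part. By Lemma~\ref{lem:div} and \eqref{eq:cov}, $\|\nabla^*F^\circ\|\le C\|F\|_1$.

If a test function $\varphi$ depends only on $(x,v)$, then $\E[F^\circ\cdot\nabla\varphi]=0$. Thus $\Pi\nabla^*F^\circ=0$. For a general test function, the conditional Poincar\'e inequality then gives
\[
|\E[F^\circ\cdot\nabla\varphi]|=|\E[(\varphi-\Pi\varphi)\nabla^*F^\circ]|\le C\|F\|_1\|\nabla_w\varphi\| .
\]
By the Riesz representation theorem, there is a field $N$ with only $w$ components such that $\|N\|\le C\|F\|_1$ and $\E[(F^\circ+N)\cdot\nabla\varphi]=0$ for all $\varphi$. In other words, $\mu$ is a stationary solution of the continuity equation with velocity $F^\circ+N$.

The superposition principle \cite[Theorem~8.2.1]{AGS} states that a narrowly continuous probability solution of the continuity equation with square-integrable velocity is the family of marginals of a random integral curve. We thus obtain a random curve $\zeta(t)$, $0\le t\le1$, with $\zeta(t)\sim\mu$ and $\dot\zeta=(F^\circ+N)(\zeta)$. We draw it conditionally on $\zeta(0)=\xi$, independently of everything else. Stationarity and \eqref{eq:F} give
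\begin{equation}\label{eq:move}
\|\zeta(t)-\xi\|\le\|F^\circ+N\|\le Ch\sigma^k\sqrt d .
\end{equation}
So $\zeta(1)-\xi-F(\xi)$ has norm at most $Ch\sigma^k\sqrt d$. Its slow part is
\[
\int_0^1\big[F_{\rm s}(\zeta(t))-F_{\rm s}(\xi)-\Pi F_{\rm s}(\zeta(t))\big]\,dt,
\]
which has norm at most $Ch\sigma^{k+2}\sqrt d$ by \eqref{eq:F} and \eqref{eq:move}.

\emph{Third step: the noise and the stored gradients.} Define $\widehat\xi_{n+1}=O_n\zeta(1)\sim\mu$. The linear part of $O_n$ is a diagonal contraction, so the two bounds just proved also hold for $\widehat\xi_{n+1}-O_n(\xi+F(\xi))$.

It remains to compare the values of $T_{-jh}u$ at $\xi$ and at $\widehat\xi_{n+1}$. Replacing $\xi$ by $\zeta(1)$ costs $Ch\sigma^{k+2}\sqrt d$, by \eqref{eq:move}. The vector $\Delta=\widehat\xi_{n+1}-\zeta(1)$ has only $v_p$ and $w_p$ components, and $\|\Delta\|\le C\sqrt d$. Because $S$ is tridiagonal, the $x$ and $w_0$ components of $e^{tA}\Delta$ are $\mathcal O(|t|^p|\Delta|)$. Variation of constants and Gronwall's lemma give the same bound for the difference between the values of $y$ along the two trajectories of $\Phi_t$. This second replacement therefore costs $C\sigma^2h^p\sqrt d\le Ch\sigma^{k+2}\sqrt d$.

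Finally, a general $f$ is approximated by convolution with smooth, compactly supported probability densities. This preserves \eqref{eq:class}, and the gradients converge uniformly. The laws of $(\widehat\xi_n,\Omega_n,\widehat\xi_{n+1})$ are tight, and any weak limit satisfies the required bounds by Fatou's lemma. \qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{ss:lower}

We now choose units with $H_0=1$, so that $m\le3/4$ and $L\ge5/4$. Constants depend only on $k$ and $s$. Let $j$ run over the gradient evaluations in steps $0,\dots,n$, and let $*$ label the output at step $n$. Denote by $Y_j$ and $Y_*$ the corresponding points in the run on $f_0$. They are jointly Gaussian and centred, and their $d$ coordinates are independent and identically distributed. By linearity, the run on any $f$ with the same noise satisfies
\begin{equation}\label{eq:volterra}
y_\iota=Y_\iota-\sum_ja_{\iota j}\big(\nabla f(y_j)-y_j\big),\qquad\sum_j|a_{\iota j}|\le K,
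\end{equation}
where the sum involves only earlier evaluations. If $\|Y_*\|<\sqrt d/2$, the target $f_0$ already gives $W_2\ge\sqrt d/2$. We therefore assume $\|Y_*\|\ge\sqrt d/2$.

\emph{First step: few evaluation points are close to the output.} Put $D_j^\pm=\|Y_*\pm Y_j\|^2/d$. We claim that at most $2s$ of these numbers are smaller than $(10n)^{-2}$.

Fix a stage and write $Y^{(i)}$ for its value at step $i$. Since the coefficients are constant and $X_0=0$, we have $Y^{(i)}=\sum_{l=0}^i\theta_l\Omega_{i-l}$, with row vectors $\theta_l$ independent of $i$. Set quantities with negative indices equal to zero. For each $b\ge1$,
\[
\|Y^{(i)}-Y^{(i-b)}\|^2=d\sum_{l=0}^i|\theta_l-\theta_{l-b}|^2
\]
is nondecreasing in $i$.

If the claim fails, two of the small numbers have the same stage and the same sign. Then $\|Y^{(i)}-Y^{(i-b)}\|<\sqrt d/(5n)$ for some $i\le n$ and $b\ge1$. Telescoping backwards in steps of $b$ gives $\|Y^{(i)}\|<(n+1)\sqrt d/(5n)\le2\sqrt d/5$. Hence $\|Y_*\|<\sqrt d/2$, a contradiction.

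\emph{Second step: choosing a frequency.} For $t\ge1$, define
\[
\mathcal E(t)=\frac{(1-e^{-t})^2}{t}-\sum_ja_{*j}\big(e^{-tD_j^-/2}-e^{-tD_j^+/2}\big).
\]
By the first step, $\mathcal E(t)$ differs by at most $4Ke^{-t/(200n^2)}$ from $1/t-b(t)$, where $b$ is a linear combination of at most $2s$ exponentials.

For any $t_0$, the matrix with entries $t_0\,b((i+l-1)t_0)$, $1\le i,l\le2s+1$, has rank at most $2s$. The Hilbert matrix, with entries $1/(i+l-1)$, is invertible. So some entry of their difference has modulus at least a constant $c>0$ depending only on $s$. Take $t_0=\lceil Cn^2\ell\rceil$, with $C$ so large that $4Ke^{-t_0/(200n^2)}\le c/(2t_0)$. We obtain an integer $t$ with
\begin{equation}\label{eq:t}
1\le t\le Cn^2\ell,\qquad|\mathcal E(t)|\ge c/t .
\end{equation}
We factor $t=r\nu^2$, taking $(r,\nu)=(1,\sqrt t)$ for (i) and $(r,\nu)=(t,1)$ for (ii). In both cases $r\le d$. In the next two steps we restrict all vectors to a block of $r$ coordinates.

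\emph{Third step: choosing a perturbation.} For $\psi:\R^r\to\R$ and a standard Gaussian vector $Z$, consider the quadratic form
\[
Q(\psi)=\nu^{-2}\operatorname{Var}\psi(\nu Z)-\sum_ja_{*j}\,\E\big[\nabla\psi(\nu Y_*)\cdot\nabla\psi(\nu Y_j)\big].
\]
We shall find an even real trigonometric polynomial $\psi$ such that
\begin{equation}\label{eq:psi}
|\psi(z)|\le1\quad(z\in\mathbb C^r,\ |\operatorname{Im}z|\le3),\qquad|Q(\psi)|\ge\frac c{t\ell}.
\end{equation}
Take independent random signs $\varepsilon_\omega$, with expectation $\mathbf E$, and put
\[
\Gamma(z)=2^{-r/2}\sum_{\omega\in\{-1,1\}^r}\varepsilon_\omega\cos(\omega\cdot z).
\]
The Gaussian characteristic function gives $\operatorname{Var}\cos(\nu\omega\cdot Z)=\frac12(1-e^{-t})^2$ and
\[
\E\big[\sin(\nu\omega\cdot Y_*)\sin(\nu\omega\cdot Y_j)\big]=\tfrac12\big(e^{-tD_j^-/2}-e^{-tD_j^+/2}\big).
\]
Therefore $\mathbf E\,Q(\Gamma)=r\mathcal E(t)/2$.

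For $|\operatorname{Im}z|\le4$, we have $2^{-r}\sum_\omega|\cos(\omega\cdot z)|^2\le\prod_i\cosh(2\operatorname{Im}z_i)\le e^{32}$. Hoeffding's inequality then gives $\mathbf E\exp(c|\Gamma(z)|^2)\le2$ for an absolute $c>0$. The function $\exp(c|\Gamma|^2)$ is subharmonic. It is thus bounded at each point by its mean over the unit ball centred there, whose volume is $\pi^r/r!$.

Let $\Gamma_{\max}$ be the supremum of $|\Gamma|$ on $|\operatorname{Im}z|\le3$. By periodicity, each of the ball integrals is at most the integral over $[0,2\pi]^r\times\{|\operatorname{Im}z|\le4\}$. Hence $\mathbf E\exp(c\Gamma_{\max}^2)\le2\cdot16^rr!$. Jensen's inequality yields $\mathbf E\,\Gamma_{\max}^2\le Cr\log(2r)\le Cr\ell$.

Combining this with \eqref{eq:t}, we get $\mathbf E|Q(\Gamma)|\ge c(t\ell)^{-1}\mathbf E\,\Gamma_{\max}^2$. Some nonzero realization satisfies the same inequality without expectations. For it, $\psi=\Gamma/\Gamma_{\max}$ satisfies \eqref{eq:psi}.

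Cauchy's estimates give $|\nabla\psi(z)|\le1$ for $|\operatorname{Im}z|\le1$. They also bound the operator norm of $\nabla^j\psi$ on $\R^r$ by $(j/3)^j\le j!$.

\emph{Fourth step: choosing the amplitude.} On $\R^r$, let $f_\delta(x)=|x|^2/2+\delta\nu^{-2}\psi(\nu x)$. We restrict to $|\delta|\le\delta_1$, where
\[
\delta_1=\min\Big(\frac1{4K},\frac{\nu^{2-k}}{k!}\Big)\ \text{ for (i)},\qquad\delta_1=\frac1{4K}\ \text{ for (ii)}.
\]
By \eqref{eq:volterra}, the deviations $z_\iota=\nu(y_\iota-Y_\iota)$ obey
\[
z_\iota=-\delta\sum_ja_{\iota j}\nabla\psi(\nu Y_j+z_j).
\]
This recursion makes sense for complex $\delta$, and induction gives $|z_\iota|\le K|\delta|\le1$. The sampling error for the observable $\psi(\nu\,\cdot)$ is
\[
\Delta(\delta)=\E\,\psi(\nu Y_*+z_*)-\frac{\E\big[\psi(\nu Z)e^{-\delta\nu^{-2}\psi(\nu Z)}\big]}{\E\big[e^{-\delta\nu^{-2}\psi(\nu Z)}\big]}.
\]
It is holomorphic in $|\delta|<\delta_1$ and bounded there by $1+e^{1/4}/(2-e^{1/4})<3$. Differentiation gives $\Delta'(0)=Q(\psi)$.

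On the real interval $|\delta|\le\delta_1/2$, the Taylor polynomial of degree $N$ differs from $\Delta$ by at most $3\cdot2^{-N}$. Bernstein's inequality for the derivative of a polynomial at the midpoint of an interval therefore yields
\[
\max_{-\delta_1/2\le\delta\le\delta_1/2}|\Delta(\delta)|\ge\frac{\delta_1|Q(\psi)|}{2N}-3\cdot2^{-N}.
\]
Choose $N=\lceil C\ell\rceil$, with $C$ large. By \eqref{eq:t} and \eqref{eq:psi}, there is a real $\delta$ in this interval with $|\Delta(\delta)|\ge c\delta_1/(t\ell^2)$.

\emph{Fifth step: taking products.} Split off $J=\lfloor d/r\rfloor\ge d/(2r)$ disjoint blocks $x^{(b)}$ of $r$ coordinates, and set
\[
f(x)=\tfrac12|x|^2+\delta\nu^{-2}\sum_{b=1}^J\psi(\nu x^{(b)}).
\]
This function is even and its Hessian lies between $\frac34I$ and $\frac54I$, so its minimizer is the origin. In case (i), the derivatives of orders $3\le j\le k$ are diagonal tensors with entries bounded by $\delta_1j!\,\nu^{j-2}\le1$. Thus $f\in\cF_k$. In case (ii), the derivatives of all orders $j\ge3$ are block diagonal with operator norm at most $j!$. Thus $f\in\cA$.

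Both the scheme and the target factorize over the blocks. The function $\sum_b\psi(\nu x^{(b)})$ is $\nu\sqrt J$-Lipschitz, and its means under $\pi_n$ and $\pi^\star$ differ by $J|\Delta(\delta)|$. Hence
\[
W_2(\pi_n,\pi^\star)\ge\frac{\sqrt J\,|\Delta(\delta)|}\nu\ge\frac{c\sqrt d\,\delta_1}{t^{3/2}\ell^2}.
\]
Substituting $t\le Cn^2\ell$ and the two values of $\delta_1$ proves (i) and (ii). \qed

\end{document}
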